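# On the Ball–Marsden–Slemrod obstruction beyond $L^1$: sharp blow-up rates for Schrödinger equations on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boussaïd, Caponigro and Chambrion extended the Ball–Marsden–Slemrod obstruction to $L^1$ controls. We determine how much further it extends for the Schrödinger equation on $\mathbf T^d$, when the scalar control is improperly integrable and of size $O((T-t)^{-\gamma})$. Let $0<\beta<2$. The obstruction holds for all potentials in the Hölder–Zygmund class $\mathcal C^\beta$ if and only if $\gamma<2/(2-\beta)$. Some potential in this class makes every unitary operator on $L^2$ exactly attainable if and only if $\gamma\ge\max\{1+\beta,2/(2-\beta)\}$. For merely continuous potentials, integrability is the threshold: given any positive continuous non-integrable majorant for the control, a generic potential makes every unitary operator attainable.

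## I. INTRODUCTION

### A. Bilinear Schrödinger equations with singular controls

Let $d\ge1$, $\mathbf T^d=\mathbf R^d/2\pi\mathbf Z^d$ and $X=L^2(\mathbf T^d,\mathbf C)$. Given a continuous potential $\mu:\mathbf T^d\to\mathbf R$, we study the system

$$
i\partial_t\psi=-\Delta\psi+u(t)\mu(x)\psi,\qquad \psi(0)=\psi_0, \tag{1}
$$

with one real control $u$. It has the form $\dot\psi=A\psi+uB\psi$, where $A=i\Delta$ and $B=-i\mu$ is bounded. Wherever $u$ is integrable, the mild solutions of (1) define a unitary propagator $\Upsilon^u_{t,s}$. We allow integrability to fail at the final time only.

**Definition 1.** A *majorant* is a continuous function $h:(0,\infty)\to(0,\infty)$. For $T>0$, the set $\mathcal U_h(T)$ consists of the measurable functions $u:[0,T)\to\mathbf R$ such that

1. $|u(t)|\le Kh(T-t)+\ell(t)$ for some $K>0$ and some nonnegative $\ell\in L^1(0,T)$;
2. $\int_0^tu(s)\,ds$ has a finite limit as $t\to T$.

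If $h$ is integrable at $0$, then $\mathcal U_h(T)=L^1(0,T)$.

**Definition 2.** The *attainable set* $\mathcal A(\psi_0,h)$ is the set of all limits $\lim_{t\to T}\Upsilon^u_{t,0}\psi_0$ that exist in $X$, with $T>0$ and $u\in\mathcal U_h(T)$. An operator $U$ is *attainable* if, for some $T>0$ and some $u\in\mathcal U_h(T)$, one has $\Upsilon^u_{t,0}\psi\to U\psi$ as $t\to T$, for every $\psi\in X$.

When the limit exists, the trajectory is continuous on $[0,T]$, and Duhamel's formula holds at time $T$ with an improper integral.

For $0<\beta<2$, let $\mathcal C^\beta$ be the class of continuous real functions on $\mathbf T^d$ such that
$$|\mu(x+\eta)+\mu(x-\eta)-2\mu(x)|\le C|\eta|^\beta$$
for some $C$. This is the usual Hölder class if $\beta\ne1$, and the Zygmund class if $\beta=1$ [Ste70, Chapter V]. The main result identifies two thresholds.

**Theorem 1.** *Let $0<\beta<2$, $\gamma>0$ and $h(s)=s^{-\gamma}$.*

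1. *The set $\mathcal A(\psi_0,h)$ is contained in a countable union of compact sets, for every $\mu\in\mathcal C^\beta$ and every $\psi_0\in X$, if and only if*
$$\gamma<\frac{2}{2-\beta}.$$
2. *There exists $\mu\in\mathcal C^\beta$ for which every unitary operator on $X$ is attainable if and only if*
$$\gamma\ge\max\Big\{1+\beta,\ \frac2{2-\beta}\Big\}.$$
*In that case $\mu$ can be chosen so that every unitary operator is attained at every time $T>0$, by a control $u\in C^\infty([0,T))$ with $|u(t)|\le h(T-t)$.*

For $1\le\beta<2$ the thresholds coincide. Below the common value no potential of the class gives exact controllability. At that value, a suitable potential gives exact controllability on the whole unit sphere of $L^2$, and even for all the vectors of an orthonormal basis at once. For $0<\beta<1$ and $\gamma$ between the thresholds, we do not determine whether a single state can be exactly controllable.

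### B. The Ball–Marsden–Slemrod obstruction and its limits

The obstruction was found for $L^r$ controls, $r>1$, in [BMS82]. Its endpoint version is the following.

**Theorem 2** (Theorem 2 and Section IV in [BCC19]). *Let $A$ generate a $C^0$-semigroup on a Banach space and let $B$ be bounded. For every $\psi_0$ and $K$, the states reached by $\dot\psi=A\psi+uB\psi$ from $\psi_0$, in time at most $K$ and with $\|u\|_{L^1}\le K$, form a totally bounded set. Hence the attainable set with $L^1_{loc}$ controls lies in a countable union of compact sets.*

Theorem 1 uses an extension of this statement, for system (1), to monotone majorants in $L^p$ with $p=1-\beta/2<1$. In turn, Theorem 1 shows that this exponent cannot be lowered.

**Theorem 3.** *Let $0<\beta<2$, $\mu\in\mathcal C^\beta$, and let $h$ be a nonincreasing majorant with $\int_0^1h^{1-\beta/2}<\infty$. For every $\psi_0\in X$, the limit in Definition 2 exists for all $T>0$ and $u\in\mathcal U_h(T)$, and $\mathcal A(\psi_0,h)$ is contained in a countable union of compact sets.*

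No non-integrable majorant works for all continuous potentials.

**Theorem 4.** *Let $h$ be a majorant with $\int_0^1h=\infty$. For every $\mu$ in a dense $G_\delta$ subset of $C(\mathbf T^d,\mathbf R)$, depending on $h$, every unitary operator on $X$ is attained at every time $T>0$ by a control $u\in C^\infty([0,T))$ with $|u(t)|\le h(T-t)$.*

Theorem 2 has been extended to Radon measures [BCC20] and to semilinear equations [CT19, Dir21]. In these works the controls still have finite mass. Known exact controllability results avoid the obstruction by working in spaces on which $B$ is unbounded, as in [BL10]. Recent examples, on the circle and with five controls, give small-time exact controllability in $H^2$ [Ner26] and in a class of $H^s$ states with $s>1/2$ [BDR26]. Small-time approximate controllability in $L^2(\mathbf T^d)$ holds with $2d$ controls [BP24]. We know of no earlier determination of the thresholds above.

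Several of our tools are borrowed. The change of gauge by the primitive of the control is used in [BCC20]. Resonant excitation is studied in [Cha12], the generation of Lie brackets by fast oscillations in [SL91], and tracking through finite-dimensional unitary groups in [BCS14]. Scale-dependent smoothing of a coefficient, matched by examples whose oscillations accumulate at one instant, goes back to [CDS79] for hyperbolic equations. For the passage from approximate to exact control by iteration in time, see [Mar26].

### C. Content

Section II collects notation and two standard estimates. Section III proves Theorem 3 and a second obstruction, which accounts for the exponent $1+\beta$. Section IV constructs the potentials and computes the effect of one resonant pulse. Section V concatenates such pulses, and Section VI proves Theorems 1 and 4.

## II. BASIC FACTS

### A. Notations

The torus carries its probability Haar measure, and $e_k(x)=e^{ik\cdot x}$. The scalar product is linear in its first argument. For a unit vector $f$, we write $P_f\psi=\langle\psi,f\rangle f$.

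From now on we translate time, so that controls live on $[-T,0)$ and vanish before $-T$. The operator
$$\Omega^u_t=e^{-it\Delta}\Upsilon^u_{t,-T}e^{-iT\Delta}$$
is the identity for $t\le-T$ and satisfies

$$
\frac d{dt}\Omega^u_t\psi=-iu(t)\,e^{-it\Delta}\mu e^{it\Delta}\,\Omega_t^u\psi . \tag{2}
$$

As $t\to0$, the state $\Upsilon^u_{t,-T}\psi_0$ converges if and only if $\Omega^u_te^{iT\Delta}\psi_0$ does, and the limits agree. If $u$ vanishes near $0$, then $\Omega^u$ denotes the final value of $\Omega^u_t$.

By Duhamel's formula, the propagators of $-\Delta+Q_1(t)$ and $-\Delta+Q_2(t)$, with real potentials $Q_1,Q_2$, differ in norm by at most

$$
\int\|Q_1(t)-Q_2(t)\|_\infty\,dt. \tag{3}
$$

### B. Smoothing and commutators

**Proposition 5.** *For $\mu\in\mathcal C^\beta$ there are smooth real functions $\mu_k$, $k\ge0$, such that*
$$\|\mu-\mu_k\|_\infty\le C2^{-k\beta},\qquad \|\nabla^2\mu_k\|_\infty+\|\nabla\mu_k\|_\infty^2\le C2^{k(2-\beta)}.$$

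*Proof.* Let $\mu_k=\rho_k*\mu$, where $\rho_k$ is an even mollifier at scale $2^{-k}$. The kernel $\nabla^2\rho_k$ is even and has mean zero. Hence $\mu_k-\mu$ and $\nabla^2\mu_k$ are the integrals of $\frac12(\mu(x+\eta)+\mu(x-\eta)-2\mu(x))$ against $\rho_k(\eta)$ and $\nabla^2\rho_k(\eta)$, respectively. This gives their bounds. The gradient is estimated by Landau's inequality $\|\nabla\mu_k\|_\infty^2\le C\|\mu_k\|_\infty\|\nabla^2\mu_k\|_\infty$. ∎

Fix $\kappa\in C_c^\infty(\mathbf R^d,[0,1])$ with $\kappa(0)=1$, and define the finite-rank operator $\Pi_R$ by $\Pi_Re_k=\kappa(k/R)e_k$. The next estimate is Friedrichs' lemma.

**Proposition 6.** *For every smooth vector field $Y$, one has $\|[Y\cdot\nabla,\Pi_R]\|\le C\|\nabla Y\|_\infty$, with $C$ independent of $R$.*

*Proof.* The operator $\Pi_R$ is the convolution on $\mathbf R^d$ with $q_R(\eta)=R^dq(R\eta)$, for a Schwartz function $q$. Integration by parts gives
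$$[Y\cdot\nabla,\Pi_R]\phi(x)=\int \operatorname{div}_\eta\big\{q_R(\eta)(Y(x)-Y(x-\eta))\big\}\,\phi(x-\eta)\,d\eta .$$
The kernel is bounded by $C\|\nabla Y\|_\infty(|\eta||\nabla q_R|+|q_R|)$, whose integral does not depend on $R$. ∎

## III. TWO OBSTRUCTIONS

### A. A compactness property

*Proof of Theorem 3.* Put $p=1-\beta/2$ and assume $\|\psi_0\|=1$. After adding $1+s^{-1/2}$ to $h$, we may suppose that $h\ge1$ is strictly decreasing and tends to infinity at $0$. Let $w(t)=\int_{-T}^tu$.

Fix an integer $K$ and consider the admissible pairs $(T,u)$ such that
$$K^{-1}\le T\le K,\qquad |u(t)|\le Kh(|t|)+\ell(t),\qquad\|\ell\|_{L^1}\le K,\qquad|w|\le K.$$
These countably many classes exhaust all admissible pairs. The constants below are uniform over one class.

For large $k$, define $t_k\in(-1/K,0)$ by $h(|t_k|)=4^k$. Then $t_k$ increases to $0$. Let $\psi(t)$ be the solution, and set
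$$\Phi=e^{iw\mu}\psi,\qquad \Phi_k=e^{iw\mu_k}\psi .$$
By Proposition 5, $\|\Phi-\Phi_k\|\le C2^{-k\beta}$. On $[t_k,t_{k+1}]$, the function $\Phi_k$ is absolutely continuous in $H^{-2}$ and solves $i\dot\Phi_k=H_k\Phi_k$, where $H_k$ is the symmetric operator
$$H_k=-\Delta+2iw\nabla\mu_k\cdot\nabla+iw\Delta\mu_k+w^2|\nabla\mu_k|^2+u(\mu-\mu_k).$$
On this interval $4^k\le h(|t|)\le4^{k+1}$. Thus both $2^{k(2-\beta)}$ and $2^{-k\beta}h(|t|)$ are at most $Ch(|t|)^p$. Propositions 5 and 6 give

$$
\|[H_k,\Pi_R]\|\le C\big(h(|t|)^p+2^{-k\beta}\ell(t)\big), \tag{4}
$$

uniformly in $R$.

Let $\mathcal E_R(\phi)=\langle(1-\Pi_R)\phi,\phi\rangle$, so that $\|\phi-\Pi_R\phi\|^2\le\mathcal E_R(\phi)$. Since $\|\Phi_k\|=1$ and $\Pi_R$ involves finitely many Fourier modes, $\mathcal E_R(\Phi_k)$ is absolutely continuous. Its derivative is bounded in modulus by the right side of (4). Summing over the intervals, and over the jumps from $\Phi_k$ to $\Phi_{k+1}$, we obtain

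$$
\mathcal E_R(\Phi(t))\le\mathcal E_R(\Phi(t_n))+C2^{-n\beta}+C\int_0^{|t_n|}h^p,\qquad t_n\le t<0. \tag{5}
$$

For fixed $n$, the controls are bounded in $L^1(-T,t_n)$. By Theorem 2 and the bound on $w$, the states $\Phi(t)$ with $t\le t_n$ form a totally bounded set. On that set $\mathcal E_R\to0$ uniformly as $R\to\infty$.

Taking first $n$ and then $R$ large in (5), we see that $\mathcal E_R(\Phi(t))\to0$ uniformly in $T$, $u$ and $t<0$. Since $\Pi_R$ has finite rank, the set of all $\Phi(t)$ is totally bounded. So is the set of all $\psi(t)=e^{-iw(t)\mu}\Phi(t)$.

It remains to prove convergence. For fixed $m\in\mathbf Z^d$,
$$\Big|\frac d{dt}\langle\Phi_k,e_m\rangle\Big|\le\|H_ke_m\|\le C_m\big(h(|t|)^p+\ell(t)\big)$$
on $[t_k,t_{k+1}]$, and the jumps are summable. Hence every Fourier coefficient of $\Phi(t)$ converges as $t\to0$. By total boundedness, $\Phi(t)$ converges in $X$. Since $w(t)$ converges, so does $\psi(t)$. ∎

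### B. An obstruction for propagators

**Proposition 7.** *Let $0<\beta<1$ and $\mu\in\mathcal C^\beta$. Suppose that $\int_{-T}^0|t|^\beta|u(t)|\,dt<\infty$ and that $\Upsilon^u_{t,-T}\to U$ strongly as $t\to0$. Then*

$$
\langle e^{ix_1}Ue_k,Ue_{-k}\rangle\longrightarrow0\qquad\text{as }|k|\to\infty. \tag{6}
$$

*Some unitary operators do not satisfy (6).*

*Proof.* Let $J$ be the multiplication by $e^{ix_1}$, and let $\iota=(1,0,\dots,0)$. On the Fourier basis one checks that
$$e^{it\Delta}Je^{-it\Delta}\phi(x)=e^{-it}e^{ix_1}\phi(x-2t\iota).$$
The commutator of this operator with $\mu$ has norm at most $C|t|^\beta$. By (2), the operators $M_t=(\Omega^u_t)^*J\Omega_t^u$ therefore satisfy
$$\|M_t-M_s\|\le C\int_s^t|r|^\beta|u(r)|\,dr.$$
They converge in norm, necessarily to $e^{iT\Delta}U^*JUe^{-iT\Delta}$. It is thus enough to prove that $\langle M_te_k,e_{-k}\rangle\to0$ for each fixed $t<0$.

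Let $\mathcal T_\eta$ be the translation by $\eta$. Conjugating $\Omega^u_t$ by $\mathcal T_\eta$ amounts to translating $\mu$. By (3), $\|\mathcal T_\eta M_t\mathcal T_\eta^{-1}-M_t\|\to0$ as $\eta\to0$. For $\eta=\pi k/(2|k|^2)$, this conjugation changes the sign of $\langle M_te_k,e_{-k}\rangle$. This proves (6).

Finally, let $U$ exchange $e_{-2n\iota}$ and $e_{(2n+1)\iota}$ for every $n\ge1$, and fix the other basis vectors. Then the scalar product in (6) equals $1$ for $k=2n\iota$. ∎

## IV. DYSON EXPANSION FOR RESONANT PULSES

### A. The potentials and the pulses

We fix the following data:

- a unit vector $\omega\in\mathbf R^d$ such that $\omega\cdot k\ne0$ for all $k\in\mathbf Z^d\setminus\{0\}$;
- a countable set $\mathcal F$ of real trigonometric polynomials of norm $1$, dense among the real unit vectors of $X$;
- a sequence $(f_j,L_j)_{j\ge1}$ in $\mathcal F\times\{1,2,\dots\}$ that takes each value infinitely often.

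Our potentials are uniformly convergent series

$$
\mu=\nu+\sum_{j\ge1}b_jf_j\chi_j,\qquad\chi_j(x)=\sqrt2\cos(N_j\cdot x), \tag{7}
$$

where $\nu$ is a real trigonometric polynomial, $b_j>0$ and $N_j\in\mathbf Z^d\setminus\{0\}$. We write $\lambda_j=|N_j|^2$ and $\nu_j=\nu+\sum_{l<j}b_lf_l\chi_l$.

To each $j$ we attach a time $\tau_j>0$ and a smooth nondecreasing function $\sigma_j$, going from $0$ to $1$, whose derivative has compact support in $[-2\tau_j,0)$. Let $\Gamma$ be one of the three curves
$$\Gamma_0(s)=s,\qquad\Gamma_\pm(s)=(2\pi)^{-1/2}(e^{\pm2\pi is}-1).$$
Define

$$
G_j=\Gamma\circ\sigma_j,\quad g_j=\dot G_j,\quad y_j=-\frac{2}{b_j\lambda_j^2}\operatorname{Re}\big(g_je^{-i\lambda_jt}\big),\quad u_j=\ddot y_j . \tag{8}
$$

The norm $\|g_j\|_{L^1}$ is the length of $\Gamma([0,1])$ and does not depend on $j$. The conditions below are required for all three curves, with $C$ independent of $j$.

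**Assumption 1.**

1. As $j\to\infty$, $N_j/|N_j|\to\omega$ and the following three quantities tend to zero:
$$(\tau_j+|N_j|^{-1})(1+\|\nu_j\|_{C^3})^2,\qquad\frac{\|\mu-\nu_{j+1}\|_\infty}{b_j},\qquad\frac{\|\dot g_j\|_{L^1}}{\lambda_j}+\frac{\|\ddot g_j\|_{L^1}}{\lambda_j^2}.$$
2. $|\dot y_j|+\lambda_j|y_j|\le C\|f_j\|_\infty$ and $|u_j(t)|\le C\|f_j\|_\infty L_j\,h(|t|)$.

**Assumption 2.** $\|\dot g_j\|_{L^1}\le C|N_j|/L_j$ and $\|\ddot g_j\|_{L^1}\le C|N_j|^2/L_j^2$.

Assumption 2 says that the pulse is slow enough to distinguish the energy of $e_{N_j}$ from that of its neighbours.

**Proposition 8.** *The sequences can be chosen as follows.*

1. *If $0<\beta<2$ and $h(s)=s^{-2/(2-\beta)}$, then $\mu\in\mathcal C^\beta$ and Assumption 1 holds. If $\beta>1$, Assumption 2 holds as well.*
2. *If $0<\beta\le1$ and $h(s)=s^{-1-\beta}$, then $\mu\in\mathcal C^\beta$ and both assumptions hold.*
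3. *If $\int_0^1h=\infty$, then both assumptions hold, with $\nu$ arbitrary and $\|\mu-\nu\|_\infty$ arbitrarily small.*

*Proof.* We proceed by induction on $j$, so that $\nu_j$ is known at step $j$. We take for $N_j$ a lattice point nearest to a large multiple of $\omega$. Starting from any $b_0>0$, we impose
$$b_j\|f_j\|_\infty\le2^{-j}b_{j-1},\qquad(\tau_j+|N_j|^{-1})(1+\|\nu_j\|_{C^3})^2\le1/j. \tag{9}$$
Since $\|f_j\|_\infty\ge1$, the first inequality gives $\|\mu-\nu_{j+1}\|_\infty\le\sqrt2\,2^{-j}b_j$ for all $j\ge0$.

*Cases 1 and 2.* Take $b_j=|N_j|^{-\beta}/\|f_j\|_\infty$ and $\sigma_j(t)=\sigma(t/\tau_j)$, where $\sigma$ is fixed and $\dot\sigma$ is supported in $[-2,-1]$. Set
$$\tau_j=|N_j|^{\beta-2}\ \text{ in case 1},\qquad\tau_j=L_j/|N_j|\ \text{ in case 2}.$$
Then (9) holds once $|N_j|$ is large.

We have $\|g_j^{(m)}\|_\infty\le C\tau_j^{-1-m}$ and $\|g_j^{(m)}\|_{L^1}\le C\tau_j^{-m}$ for $m\le2$. In both cases $\lambda_j\tau_j\ge|N_j|^\beta$. This gives the last limit in Assumption 1, together with
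$$|\dot y_j|+\lambda_j|y_j|\le\frac{C}{b_j\lambda_j\tau_j}\le C\|f_j\|_\infty,\qquad|u_j|\le C\|f_j\|_\infty\frac{|N_j|^\beta}{\tau_j}.$$
The ratio $|N_j|^\beta/\tau_j$ equals $h(\tau_j)$ in case 1 and $L_j^\beta h(\tau_j)$ in case 2. Since $\tau_j\le|t|\le2\tau_j$ on the support of $u_j$, Assumption 1 follows. Assumption 2 holds whenever $\tau_j|N_j|\ge L_j$. This is true in case 2, and can be arranged in case 1 if $\beta>1$.

For $|N_j|$ large, the $j$-th term of (7) is bounded by $\sqrt2|N_j|^{-\beta}$ and its second derivatives by $2|N_j|^{2-\beta}$. If also $|N_{j+1}|\ge2|N_j|$, the second differences of the series are bounded by
$$C\sum_j|N_j|^{-\beta}\min\{1,|N_j|^2|\eta|^2\}\le C|\eta|^\beta .$$
Thus $\mu\in\mathcal C^\beta$.

*Case 3.* Choose $b_j$ and $\tau_j$ small first. Since $\int_0^{\tau_j}h=\infty$, there is an admissible $\sigma_j$ with $\dot\sigma_j(t)\le b_jh(|t|)$. Now $g_j$ is fixed, and we let $|N_j|$ grow. Then $\dot y_j$, $\lambda_jy_j$ and $u_j-2b_j^{-1}\operatorname{Re}(g_je^{-i\lambda_jt})$ tend uniformly to zero. As $h(|t|)$ has a positive minimum on the support of $\dot\sigma_j$, all the requirements hold for $|N_j|$ large enough. Finally, $\|\mu-\nu\|_\infty\le\sqrt2\,b_0$. ∎

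### B. The effect of one pulse

**Lemma 9.** *Let Assumption 1 hold. Fix $f\in\mathcal F$, an integer $L\ge1$ and $0<\theta\le1$. Let $j\to\infty$ along the indices with $(f_j,L_j)=(f,L)$.*

1. *For every $\psi\in X$,*
$$\limsup_j\ \sup_{t<0}\|\Omega_t^{\theta u_j}\psi-\psi\|\le C\theta\|\psi\|.$$
2. *If $\Gamma=\Gamma_0$, then for every $\psi\in X$,*
$$\limsup_j\big|\langle\Omega^{\theta u_j}\psi,\chi_j\rangle+i\theta\langle\psi,f\rangle\big|\le C\theta^2\|\psi\|.$$
3. *If $\Gamma=\Gamma_\pm$ and Assumption 2 holds, then for every $\psi$ in a finite-dimensional space $E$ of trigonometric polynomials,*
$$\limsup_j\big\|\Omega^{\theta u_j}\psi-e^{\pm i\theta^2P_f}\psi\big\|\le C_E\big(\theta L^{-2}+\theta^2L^{-1}+\theta^3\big)\|\psi\|.$$

*The constants may depend on $f$, but not on $L$, $\theta$ or $\psi$.*

*Proof.* By density, we may assume that $\psi$ is a trigonometric polynomial of norm $1$. We drop the index $j$, except in $\nu_j$, and put
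$$v=2\operatorname{Re}(ge^{-i\lambda t}),\qquad m=f\chi .$$
All times belong to $[t_0,0]$, where $t_0=-2\tau$. The symbol $o(1)$ refers to $j\to\infty$, uniformly in time.

By (8),
$$bu-v=2\operatorname{Re}\big((2i\dot g/\lambda-\ddot g/\lambda^2)e^{-i\lambda t}\big),$$
which tends to zero in $L^1$. In particular $\|u\|_{L^1}\le C/b$, so that $\|u\|_{L^1}\|\mu-\nu_{j+1}\|_\infty\to0$. By (3), we may replace the potential $\theta u\mu$ by $\theta\ddot y\nu_j+\theta vm$, at the cost of an error $o(1)$.

*Step 1: removal of the low frequencies of $\mu$.* Let $V(t,s)$ be the propagator of $-\Delta+\theta\ddot y\nu_j$, and set
$$\widetilde V(t,s)=e^{i\theta\dot y(t)\nu_j}V(t,s)e^{-i\theta\dot y(s)\nu_j}.$$
We claim that

$$
\widetilde V(t,s)e_\xi=e^{i(t-s)\Delta}e_\xi+o(1),\qquad\text{uniformly for }|\xi|\le3|N|. \tag{10}
$$

Let $S=\theta(-\dot y\nu_j+2y\,\xi\cdot\nabla\nu_j)$ and $\Psi=e^{iS}e^{-it|\xi|^2}e_\xi$. A direct computation gives
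$$(i\partial_t+\Delta-\theta\ddot y\nu_j)\Psi=\big(-4\theta y(\xi\cdot\nabla)^2\nu_j-|\nabla S|^2+i\Delta S\big)\Psi .$$
Since $|\dot y|+\lambda|y|\le C$, the right side is bounded by $C(1+\|\nu_j\|_{C^3})^2$. Its integral over $[t_0,0]$ tends to zero, so $V(t,s)\Psi(s)=\Psi(t)+o(1)$. Moreover,
$$\|y\,\xi\cdot\nabla\nu_j\|_\infty\le C\|\nu_j\|_{C^1}/|N|\to0.$$
This proves (10).

*Step 2: the expansion.* Let $\psi(t)$ be the solution equal to $e^{it\Delta}\psi$ before the pulse, and let $\Phi(t)=e^{i\theta\dot y(t)\nu_j}\psi(t)$. Then
$$\Phi(t)=\widetilde V(t,t_0)e^{it_0\Delta}\psi-i\theta\int_{t_0}^tv(s)\widetilde V(t,s)\,m\,\Phi(s)\,ds .$$
Since $\|v\|_{L^1}\|m\|_\infty\le C$, iteration up to order two leaves a remainder $O(\theta^3)$.

In the terms of order $0$, $1$ and $2$, replace each $\widetilde V$ by the free group, working from right to left. At each replacement, $\widetilde V$ acts on a bounded function with a bounded number of Fourier modes, all of size at most $3|N|$. Thus (10) applies and yields

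$$
e^{-it\Delta}\Phi(t)=\psi+\theta W_1(t)+\theta^2W_2(t)+O(\theta^3)+o(1). \tag{11}
$$

Here $W_0=\psi$ and
$$W_p(t)=-i\int_{t_0}^tv(s)e^{-is\Delta}m\,e^{is\Delta}W_{p-1}(s)\,ds,$$
so that $\|W_1\|+\|W_2\|\le C$. The functions $\nu_j$ are uniformly bounded, hence $\|\Phi(t)-\psi(t)\|\le C\theta$. This proves assertion 1. After the pulse $\Phi(t)=\psi(t)$, so (11) at $t=0$ is an expansion of $\Omega^{\theta u}\psi$.

*Step 3: the first-order term.* Write $f\psi=\sum_kc_ke_k$. This is a fixed finite sum with $c_0=\langle\psi,f\rangle$, and
$$m\psi=c_0\chi+2^{-1/2}\sum_{k\ne0}c_k(e_{k+N}+e_{k-N}).$$
For real $\delta\neq0$, integration by parts gives

$$
\Big|\int_{t_0}^tg\,e^{i\delta s}ds\Big|\le\frac{2\|\dot g\|_{L^1}}{|\delta|},\qquad\Big|\int_{t_0}^0g\,e^{i\delta s}ds\Big|\le\frac{\|\ddot g\|_{L^1}}{\delta^2}. \tag{12}
$$

In $W_1$ we may replace $e^{is\Delta}\psi$ by $\psi$, because $\tau\to0$. The mode $e_\xi$ of $m\psi$ is then multiplied by
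$$-i\int_{t_0}^t\big(g\,e^{i(|\xi|^2-\lambda)s}+\bar g\,e^{i(|\xi|^2+\lambda)s}\big)ds .$$
The part containing $\bar g$ is $o(1)$ by (12). For $\xi=\pm N$, the other part equals $-iG(t)$. Therefore $\langle W_1(0),\chi\rangle=-ic_0\Gamma(1)+o(1)$. Since $\langle\psi,\chi\rangle=0$ for large $j$, assertion 2 follows.

Assume now the hypotheses of assertion 3. For $\xi=k\pm N$ with $k\ne0$, and $j$ large,
$$\big||\xi|^2-\lambda\big|=\big|\pm2N\cdot k+|k|^2\big|\ge|\omega\cdot k|\,|N|.$$
From (12), Assumption 2 and $\Gamma_\pm(1)=0$, we get

$$
W_1(t)=-ic_0G(t)\chi+O(L^{-1})+o(1),\qquad W_1(0)=O(L^{-2})+o(1). \tag{13}
$$

The implied constants depend on $E$ through the finitely many numbers $|\omega\cdot k|$ involved.

*Step 4: the second-order term.* By (13) and the identity $m\chi=f+f\cos(2N\cdot x)$,
$$W_2(0)=-c_0\int_{t_0}^0\big(\bar g+ge^{-2i\lambda t}\big)G\;e^{-it\Delta}\big(f+f\cos(2N\cdot x)\big)\,dt+O(L^{-1})+o(1).$$
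The modes of $f$ have energy $O(1)$, and those of $f\cos(2N\cdot x)$ have energy $4\lambda+O(|N|)$. Apart from $\bar gG\,e^{-it\Delta}f$, every term therefore oscillates at a frequency of modulus at least $\lambda$.

The derivatives of $gG$ and $\bar gG$ have $L^1$ norm at most $C\|\dot g\|_{L^1}$, because $\|g\|_\infty\le\|\dot g\|_{L^1}$. After one integration by parts, the oscillating terms are $o(1)$. Finally, $e^{-it\Delta}f=f+o(1)$ and
$$\int\bar gG\,dt=\int_0^1\overline{\Gamma_\pm'}\,\Gamma_\pm\,ds=\mp i.$$
Hence $W_2(0)=\pm iP_f\psi+O(L^{-1})+o(1)$. Together with (11) and (13), this proves assertion 3. ∎

## V. CONCATENATION OF PULSES

**Definition 3.** An *$\varepsilon$-pulse* is a function $u\in C_c^\infty((-\varepsilon,0),\mathbf R)$ such that
$$|u(t)|\le h(|t|),\qquad\int u=0,\qquad\sup_t\Big|\int_{-\infty}^tu\Big|\le\varepsilon .$$

Given finitely many pulses, any $\varepsilon$-pulse with $\varepsilon$ small enough starts after all of them have ended. We always choose successive pulses in this way, and inside $(-\min\{T,1\},0)$. A finite sum of successive $\varepsilon$-pulses is an $\varepsilon$-pulse, and the corresponding operators $\Omega^u$ multiply.

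An infinite sum of successive $\varepsilon_n$-pulses, with $\varepsilon_n\to0$, is smooth on $[-T,0)$ and bounded by $h(|t|)$. Its primitive tends to $0$, so it is an admissible control.

### A. Escaping from countably many compact sets

**Proposition 10.** *Under Assumption 1, for every $\psi_0\ne0$, the set $\mathcal A(\psi_0,h)$ is not contained in a countable union of compact sets.*

*Proof.* Assume $\|\psi_0\|=1$, fix $T>0$, and let $K_1,K_2,\dots$ be compact. Put $x_0=e^{iT\Delta}\psi_0$. Choose $f\in\mathcal F$ with $|\langle x_0,f\rangle|=4r_0>0$, and take $L=1$ and $\Gamma=\Gamma_0$. We construct nested closed balls $\overline B(x_n,r_n)$.

Suppose that $x_{n-1}$ and $r_{n-1}$ are given. By nesting, $|\langle x_{n-1},f\rangle|\ge3r_0$. Take $\theta$ small, and then $j$ large. By Assumption 1, $\theta u_j$ is a $2^{-n}$-pulse. By Lemma 9, the trajectory $\Omega_t^{\theta u_j}x_{n-1}$ stays within $r_{n-1}/2$ of $x_{n-1}$, and its end point $x_n$ satisfies
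$$|\langle x_n,\chi_j\rangle|\ge r_0\theta .$$
Since $\chi_j$ tends weakly to zero, $\sup_{z\in K_n}|\langle z,\chi_j\rangle|\to0$. Hence $x_n\notin K_n$ for $j$ large. Choose $0<r_n\le r_{n-1}/2$ such that $\overline B(x_n,r_n)$ misses $K_n$.

Let $u$ be the sum of these pulses. After the $n$-th pulse, $\Omega_t^ux_0$ stays in $\overline B(x_n,r_n)$. It therefore converges, and its limit belongs to no $K_n$. ∎

### B. From rank-one rotations to all unitary operators

**Definition 4.** The potential $\mu$ has *property* (R) if, for every real unit vector $f\in X$, every $a\in\mathbf R$, every $\varepsilon>0$ and every finite set $F\subset X$, there is an $\varepsilon$-pulse $u$ such that

$$
\|\Omega^u\psi-e^{iaP_f}\psi\|<\varepsilon,\qquad\sup_t\|\Omega^u_t\psi-\psi\|<|a|\,\|\psi\|+\varepsilon\qquad(\psi\in F). \tag{14}
$$

**Proposition 11.** *Assumptions 1 and 2 imply (R). The potentials having property (R) form a $G_\delta$ subset of $C(\mathbf T^d,\mathbf R)$.*

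*Proof.* By approximation, it is enough to check (R) for $f\in\mathcal F$, rational $a$ and $\varepsilon$, and $F$ contained in a fixed countable dense set of trigonometric polynomials. For a fixed pulse, (14) is an open condition on $\mu$, by (3). This proves the second assertion.

For the first, let $E$ be the span of $F\cup\{f\}$. It is invariant under $e^{isP_f}$. Take $L$ large, and set
$$\theta=L^{-3/2},\qquad n=\lfloor|a|/\theta^2\rfloor .$$
Use the curve $\Gamma_\pm$ whose sign is that of $a$. By Assumption 1, $|\theta u_j|\le CL^{-1/2}h(|t|)$ and $|\theta\dot y_j|\le C\theta$. Thus $\theta u_j$ is an $\varepsilon$-pulse for all large $j$ with $(f_j,L_j)=(f,L)$.

Choose $n$ successive pulses of this form. For the $l$-th, apply Lemma 9 to the vectors $e^{\pm i(l-1)\theta^2P_f}\psi$, $\psi\in F$. Each pulse then contributes an error of at most $C\theta^2L^{-1/2}$, and these errors add up by unitarity. The final error is at most $C|a|L^{-1/2}+C\theta^2$. By the first assertion of Lemma 9, the trajectory stays within
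$$|a|\,\|\psi\|+C|a|L^{-1/2}+C\theta$$
of $\psi$. For $L$ large, this gives (14). ∎

**Lemma 12.** *Assume (R). Let $Z$ be skew-adjoint and of finite rank, let $F\subset X$ be finite, and let $\varepsilon>0$. There is an $\varepsilon$-pulse $u$ such that, for $\psi\in F$, one has $\|\Omega^u\psi-e^Z\psi\|<\varepsilon$, and every $\Omega^u_t\psi$ lies within $\varepsilon$ of the arc $\{e^{sZ}\psi:0\le s\le1\}$.*

*Proof.* Choose a finite-dimensional space $E$ that contains the range of $Z$ and is invariant under complex conjugation. Extend the elements of the unitary group $U(E)$ by the identity on $E^\perp$.

In a real orthonormal basis of $E$, the operators $iP_f$, with $f\in E$ real and of norm one, span the purely imaginary symmetric matrices. Their brackets span the real antisymmetric matrices. Hence the vector fields $Q\mapsto iP_fQ$ are bracket generating on $U(E)$.

The Chow–Rashevskii theorem [AS04, Chapter 5] states that, for a bracket generating family on a connected manifold, any two points are joined by finitely many arcs of integral curves, run forwards or backwards. Apply it to the connected open set
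$$O_\delta=\{Q\in U(E):\|Q-I\|<\delta\},\qquad0<\delta<1.$$
After subdividing the arcs, every element of $O_\delta$ is a finite product of factors $e^{iaP_f}$ with $|a|\le\delta$, whose partial products all lie in $O_\delta$.

Do this for $e^{Z/n}$, with $n$ large, and repeat the product $n$ times. This writes $e^Z$ as a product of such factors, and each partial product is within $\delta$ of some $e^{lZ/n}$. Now realize the factors successively by (R), applied to the images of $F$ under the partial products. The final error is at most the sum of the tolerances. The distance to the arc is at most this sum plus $2\delta\|\psi\|$. Both can be made smaller than $\varepsilon$. ∎

**Proposition 13.** *Assume (R). Every unitary operator is attained at every time $T>0$ by a smooth control that is bounded by $h(|t|)$ and vanishes for $t\le-1$.*

*Proof.* We begin with an elementary fact. For unit vectors $x,z$, there is a skew-adjoint $Z$ with range in $\operatorname{span}\{x,z\}$ such that

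$$
e^Zx=z,\qquad\|e^{sZ}-I\|\le\|x-z\|\quad(0\le s\le1). \tag{15}
$$

If $z=e^{i\alpha}x$ with $|\alpha|\le\pi$, take $Z=i\alpha P_x$. Otherwise, take the element of $SU(2)$, acting on their span, that sends $x$ to $z$. Its eigenvalues are $e^{\pm i\alpha}$ with $0\le\alpha\le\pi$, so $\|x-z\|=|e^{i\alpha}-1|$. Its logarithm with eigenvalues $\pm i\alpha$ satisfies (15).

By Section II-A, it suffices to make $\Omega_t^u$ converge strongly to an arbitrary unitary operator $U$. Let $(\phi_k)_{k\ge1}$ be an orthonormal basis and let $z_k=U\phi_k$. Suppose that, after finitely many pulses, the images $x_k$ of the $\phi_k$ satisfy

$$
\|x_k-z_k\|<4^{-n}\qquad(k\le n). \tag{16}
$$

For $n=0$ this condition is empty.

Define $Z_1,\dots,Z_{n+1}$ successively by (15), so that $e^{Z_l}$ sends $e^{Z_{l-1}}\cdots e^{Z_1}x_l$ to $z_l$. These two vectors are orthogonal to $z_1,\dots,z_{l-1}$, which are therefore fixed by $e^{sZ_l}$. Let $d_l$ be the distance between the two vectors. For $l\le n$,
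$$d_l\le4^{-n}+\sum_{i<l}d_i,\qquad\text{hence}\qquad d_l\le2^{l-1}4^{-n}.$$
Along the first $n$ arcs, the image of each $x_k$ with $k\le n$ thus stays within $2^{-n}$ of $z_k$. Along the last arc it equals $z_k$.

Apply Lemma 12 to the $n+1$ arcs, with small tolerances. We obtain a further $2^{-n}$-pulse during which the image of $\phi_k$ stays within $2^{1-n}$ of $z_k$ for all $k\le n$. After this pulse, (16) holds with $n+1$ in place of $n$.

Let $u$ be the sum of all these pulses. Then $\Omega^u_t\phi_k\to z_k$ as $t\to0$, for every $k$. Since the $\Omega^u_t$ are unitary, they converge strongly to $U$. ∎

## VI. PROOFS OF THEOREMS 1 AND 4

*Proof of Theorem 1.* The controls constructed in Section V vanish for $t\le-1$. They therefore remain admissible, with the same bound, when $\gamma$ is increased. So the constructions are needed only at the thresholds.

If $\gamma<2/(2-\beta)$, then $\int_0^1h^{1-\beta/2}<\infty$ and Theorem 3 applies. If $\gamma=2/(2-\beta)$, case 1 of Proposition 8 and Proposition 10 give a potential in $\mathcal C^\beta$ for which the obstruction fails. This proves assertion 1.

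We turn to the necessity of the condition in assertion 2. By Baire's theorem, the unit sphere of $X$ is not contained in a countable union of compact sets. Assertion 1 thus rules out $\gamma<2/(2-\beta)$. If $2/(2-\beta)\le\gamma<1+\beta$, then $\beta<1$, and every admissible control satisfies $\int|t|^\beta|u(t)|\,dt<\infty$. Proposition 7 then exhibits a unitary operator that is not attainable.

Conversely, let $\gamma=\max\{1+\beta,2/(2-\beta)\}$. Use case 1 of Proposition 8 if $\beta>1$, and case 2 if $\beta\le1$. The resulting potential belongs to $\mathcal C^\beta$, and Assumptions 1 and 2 hold. Propositions 11 and 13 complete the proof. ∎

*Proof of Theorem 4.* By case 3 of Proposition 8 and by Proposition 11, the potentials with property (R) form a dense $G_\delta$ subset of $C(\mathbf T^d,\mathbf R)$. Proposition 13 applies to each of them. ∎
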